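\documentclass[12pt]{article}
\usepackage[total={6.5in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\parhead}[1]{\vspace{0.1in}\noindent\textbf{#1}.\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{Identifying the Causal Effects of T Cell Receptors\\ under Equilibrium Antigen Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A T cell receptor (TCR) that helps clear a pathogen also changes the selection acting on the repertoire. Weinstein, Wood and Blei identify TCR effects by adjusting for each patient's fitness function, in a model without this feedback. We show that with feedback their formula can have the wrong sign, and we determine when the effect can be recovered. In our model the repertoire acts on selection and on the outcome through a finite-dimensional embedding shared by all patients. The feedback is smooth, at equilibrium and free of tipping points. Otherwise both responses vary arbitrarily with a hidden confounder. Repertoires are observed exactly, and the pre-selection repertoire is an independent instrument satisfying density and positivity conditions. For a given embedding, the effect of adding a TCR is identified throughout this model if and only if the embedded sequences do not lie on a quadric. With one antigen, three distinct affinities suffice and all-or-none binding does not. The proof rests on the fact that the equilibrium distribution is polynomial in an observable gain matrix. It gives an identification criterion for more general simultaneous equations with one known mechanism. When the instrument's density is known, it also gives a weighting estimator, which we show is asymptotically minimax up to a constant factor for bounded outcomes and bounded, sufficiently diverse feedback.
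\end{abstract}

T cells and disease act on one another. Antigen makes the T cells that recognize it multiply. Those cells remove antigen, and so weaken the signal that made them multiply. This loop is a basic element of mathematical models of the immune response \citep{DeBoer1994,Nowak1996,Mayer2015}. A repertoire sequenced from a sick patient is as much a consequence of the disease as a cause of it.

\citet{WWB2024} asked what would happen to patients if a chosen TCR were added to their repertoires. Their method, CAIRE, answers from observational data. It uses the repertoire produced by V(D)J recombination, before any selection, as an instrumental variable. The ratio of the mature repertoire to this pre-selection repertoire reveals the patient's fitness function. Confounders act through fitness, so adjusting for fitness removes them.

That argument needs fitness to be unaffected by the repertoire. Now consider a TCR that protects patients by lowering their viral load. A lower load means weaker selection for virus-specific TCRs. The benefit of the TCR is therefore recorded in the fitness function, and adjusting for fitness can erase it. The assumption is most doubtful for the very TCRs one hopes to find.

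Can the effect be learned with the loop left in? The difficulty is that patients differ in how strongly their disease responds to T cells. Where feedback is strong, it absorbs a change in the instrument and the repertoire barely moves. Where feedback is weak, the repertoire moves a lot. The instrument thus weights patients by a hidden slope, and that slope may be closely tied to their outcomes.

Our idea is to use variation in the strength of the other half of the loop. By the Price equation, the mean affinity of a repertoire responds to selection in proportion to the \emph{variance} of affinity \citep{Price1970}. We call this variance the \emph{gain}. It is observed, and two repertoires with the same mean affinity can have different gains. The hidden weight turns out to be a polynomial in the gain, of degree at most the number of antigens. We can therefore extrapolate exactly from the gains that occur naturally to the gain that an intervention would produce.

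\parhead{Contribution} We add equilibrium feedback, acting through a shared embedding, to the repertoire model. Adjusting for fitness can then reverse the sign of an effect (Proposition~\ref{prop:sign}). Our main result is a necessary and sufficient condition on the embedding for identification, under regularity and positivity assumptions (Theorem~\ref{thm:main}). It needs no parametric form for the feedback or the outcome, and no bound on the dimension of the confounder. If every feature takes part in the feedback on average, the embedding is itself identified (Proposition~\ref{prop:features}). If outcomes are additive in the repertoire, effects at a fixed repertoire need no embedding for the outcome (Theorem~\ref{thm:additive}). For bounded outcomes and bounded, diverse feedback we find the exact asymptotic minimax risk (Theorem~\ref{thm:est}). The identification argument extends to other regular loops in which one mechanism is known (Theorem~\ref{thm:general}).

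\parhead{Related Work} We start from the collapsed hierarchical model of \citet{WWB2024}, which builds on \citet{WB2024} and on the models of recombination and selection in \citet{Murugan2012} and \citet{Elhanati2014}. There, fitness is a control function \citep{Imbens2009,Puli2020}. In simultaneous systems, control functions are valid only under special restrictions \citep{Blundell2014}.

Econometricians have long studied feedback between supply and demand. With unrestricted heterogeneity, \citet{Angrist2000} show that linear instrumental variable estimators recover weighted averages of slopes. \citet{Matzkin2008} and \citet{Berry2018} identify entire nonparametric systems that can be inverted for one error per equation. They use a change-of-variables formula for the equilibrium density, as we do. Recent work on demand clarifies and weakens index restrictions while retaining invertibility \citep{Chen2025,Borusyak2025}. \citet{Masten2018} allows random slopes in linear systems. We let one mechanism be a random smooth function in any finite dimension. In exchange, the other mechanism must be known, and we identify population distributions rather than individual counterfactuals.

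Several of our ingredients have precedents. \citet{Bresnahan1982} uses rotations of demand to identify market power. In control theory, switching between regulators identifies a linear plant under feedback \citep{Soderstrom1976}. Our basic identity is a weighted Crofton formula \citep[see][]{Alvarez2007}, and we derive it from the coarea formula. The principle that identification without outcome restrictions amounts to the existence of a weight is developed, for discrete treatments, by \citet{Navjeevan2023} and \citet{Goff2024}. To our knowledge, the reduction of a heterogeneous loop to finitely many minors of its gain is new, as are the criteria that follow from it.

\section{Learning the Effects of TCRs under Feedback}

We first state the model and the intervention. We then identify the effect, relax the role of the embedding, and turn to estimation. Proofs are in the appendix.

\subsection{A Causal Model of Repertoires, Antigens and Outcomes}

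Let $\X$ be a set of $d+1$ sequences, one of which is a reference $x_0$. We identify $\R^d$ with the functions on $\X$ that vanish at $x_0$. For $w\in\R^d$, let $\sm(w)$ be the distribution on $\X$ proportional to $e^{w(x)}$. Patients are independent and identically distributed, and each has the following variables.

\begin{itemize}
\item \textit{Confounder $u$.} It is hidden and takes values in any standard Borel space.
\item \textit{Pre-selection repertoire $q^z=\sm(z)$.} This is the instrument.
\item \textit{Log fitness $\ell=\log r$ and mature repertoire $q^a$.} Selection gives $q^a\propto r\,q^z$, that is, $q^a=\sm(z+\ell)$. As in \citet{WWB2024}, both repertoires are observed, so $z$ and $\ell$ are observed too.
\item \textit{Coverage $b=\E_{q^a}[h]$.} The embedding $h:\X\to\R^k$ assigns features to each sequence. One can think of $h_j(x)$ as the affinity of TCR $x$ for antigen $j$. We center $h$ so that $h(x_0)=0$ and drop redundant features. Then the $d\times k$ matrix $H$ with rows $h(x)^\top$ has rank $k\ge1$. Let $K$ be the convex hull of $h(\X)$.
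\item \textit{Antigen load $v=V_u(b)\in\R^k$.} It responds to coverage through an unknown function specific to the patient. It adds $h(x)^\top v$ to the log fitness of $x$, on top of an arbitrary baseline $\rho_u\in\R^d$.
\item \textit{Outcome $y$.} It depends arbitrarily on coverage and the confounder, and so may also depend on antigen load.
\end{itemize}

\begin{definition}[Repertoire feedback model]\label{def:model}
The variables $u$ and $z$ are independent. Given them, $(\ell,q^a,b)$ solves
\begin{equation}\label{eq:model}
\ell=L_u(b):=\rho_u+HV_u(b),\qquad q^a=\sm(z+\ell),\qquad b=\E_{q^a}[h],
\end{equation}
and then $y\sim\pr(y\mid b,u)$. We observe $(z,\ell,y)$. All mechanisms are jointly measurable.
\end{definition}

When $V_u=0$ this is the collapsed model of \citet{WWB2024}, with the outcome acting through an embedding. Their identification theorem does not need an embedding. Their estimator uses one for the outcome and another for fitness, and $h$ can be read as the two together.

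\begin{assumption}[Regularity]\label{asm:reg}
(i) The instrument has a continuous density $g$ on an affine subspace $\Z\subseteq\R^d$ whose directions include the functions $h_i$ and $h_ih_j$.
(ii) Each $V_u:\R^k\to\R^k$ is continuously differentiable, and there are no tipping points:
\[
\det\big(I-s\,\Cov_q(h)\,DV_u(b)\big)>0
\]
for all $s\in[0,1]$, all $b\in K$ and all distributions $q$ on $\X$.
\end{assumption}

Part (i) allows $\Z=\R^d$. It also allows an instrument with at most $k(k+3)/2$ degrees of freedom, however many sequences there are. Part (ii) makes the equilibrium unique. It holds for negative feedback of any strength, meaning $DV_u+DV_u^\top\preceq0$ (Appendix~\ref{apx:equil}), and for sufficiently weak feedback of any sign.

\parhead{Intervention} Fix a TCR $a_\star$ and a dose $\epsilon\in(0,1)$, and write $h_\star=h(a_\star)$. The intervention maintains added cells at a fraction $\epsilon$ of the repertoire. It replaces the middle equation of \eqref{eq:model} by
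\[
q^a=(1-\epsilon)\,\sm(z+\ell)+\epsilon\,\delta_{a_\star}.
\]
The other mechanisms stay as they are and the system settles at a new equilibrium, as is usual for cyclic causal models \citep{Bongers2021}. We write $\E_\star$ for expectations after the intervention. The average treatment effect is $\textsc{ate}=\E_\star[y]-\E[y]$. Without feedback, this is the estimand of \citet{WWB2024}.

\parhead{Why fitness is not a valid adjustment} For this estimand, their Theorem~1 gives
\begin{equation}\label{eq:wwb}
\int\E\big[y\mid(1-\epsilon)q^a+\epsilon\delta_{a_\star},\,r\big]\,\pr(\di q^a,\di r)-\E[y].
\end{equation}
Suppose each unit of coverage removes two units of antigen at the cost of one unit of tissue damage.

\begin{proposition}[Adjusting for fitness can reverse the sign]\label{prop:sign}
Let $k=1$, $\Z=\R^d$ and $g>0$. Take $u\sim\mathrm{Normal}(0,1)$, $\rho_u=0$, $v=u-2b$ and $y=-v-b$. Let $a_\star$ maximize $h$. Then $q^a$ has a positive density given $r$, and $\textsc{ate}>0$, but \eqref{eq:wwb} equals $-\epsilon(h_\star-\E[b])<0$.
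\end{proposition}

The adjustment holds antigen load fixed, so it counts the damage and misses the benefit.

\subsection{Identifying TCR Effects under Feedback}\label{sec:id}

The known half of the loop maps the instrument and fitness to coverage. Before and after intervention it is
\[
B(z,\ell)=\E_{\sm(z+\ell)}[h],\qquad B_\star(z,\ell)=(1-\epsilon)B(z,\ell)+\epsilon h_\star .
\]
The \emph{gain} is the derivative of coverage with respect to antigen load,
\[
C(z,\ell)=D_\ell B(z,\ell)\,H=\Cov_{\sm(z+\ell)}(h),\qquad C_\star=D_\ell B_\star\,H=(1-\epsilon)C .
\]

\parhead{The hidden weight} We will show that a patient of type $u$ is found at coverage $b$ with a weight $\det(I-C\,DV_u(b))$, relative to a system in which fitness is held fixed (Lemma~\ref{lem:loop}). This weight separates into an observed part and a hidden part. For a $k\times k$ matrix $M$, let $\pi(M)$ be the vector of all its $\binom{2k}{k}$ minors, including the empty minor $1$. Expanding in principal minors and applying the Cauchy--Binet formula gives
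\begin{equation}\label{eq:cb}
\det\big(I-C\,DV_u(b)\big)=\tau(b,u)^\top\pi(C),\qquad \tau(b,u):=\pi\big(-DV_u(b)^\top\big).
\end{equation}
For $k=1$ this reads $1-CV_u'(b)$. So we reweight the observed repertoires to match the intervention on the minors of the gain. They then match it on the hidden weight, for every patient type at once.

\parhead{The correction} Consider the instrument values that give coverage $b$ at log fitness $\ell$. They carry the measure
\begin{equation}\label{eq:lambda}
\lambda_{b,\ell}(\di z)=\one\{B(z,\ell)=b\}\,\frac{g(z)}{J(z,\ell)}\,\mathcal H^{p-k}(\di z),\qquad J=\det(D_zB\,D_zB^\top)^{1/2}.
\end{equation}
Here $p=\dim\Z$, derivatives in $z$ are taken along $\Z$, and $\mathcal H^{p-k}$ is surface measure. Define $\lambda^\star_{b,\ell}$ from $B_\star$ in the same way. Set
\begin{equation}\label{eq:W}
S(b,\ell)=\int\pi(C)\pi(C)^\top\di\lambda_{b,\ell},\qquad
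t(b,\ell)=\int\pi(C_\star)\,\di\lambda^\star_{b,\ell},\qquad
W=t^\top S^{+}\pi(C),
\end{equation}
where $S^+$ is the pseudoinverse. These integrals are finite almost surely. The weight $W$ is computed from $h$, $g$ and a patient's two repertoires. Let $W_N=W\,\one\{\|S^+t\|\le N\}$.

We need three definitions. A pair $(b,\ell)$ is \emph{reachable} if $B(z,\ell)=b$ for some $z$ with $g(z)>0$. The embedding \emph{lies on a quadric} if some nonzero polynomial of degree at most two vanishes on $h(\X)$. Finally, for lower bounds, we need patients to differ in their feedback.

\begin{definition}[Diverse feedback]\label{def:diverse}
Feedback is diverse if $DV_u(b)$ is uniformly bounded, the determinants in Assumption~\ref{asm:reg} are uniformly bounded away from zero, and for almost every $b$ the matrix
\[
T(b,\ell)=\E\big[\tau(b,u)\tau(b,u)^\top\mid L_u(b)=\ell\big]
\]
is nonsingular for almost every value $\ell$ of $L_u(b)$. Here $b$ is held fixed and $u\sim\pr(u)$.
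\end{definition}

For $k=1$, the last condition says that fitness at a given coverage does not determine the slope $V_u'(b)$.

\begin{theorem}[TCR effects are identified exactly when there is no quadric]\label{thm:main}
Consider the repertoire feedback model with a given embedding $h$, under Assumption~\ref{asm:reg}.
\begin{enumerate}
\item[(a)] Suppose $h$ does not lie on a quadric. Assume positivity: after the intervention, $(b,\ell)$ is almost surely reachable. Then for every bounded measurable $\phi$,
\begin{equation}\label{eq:id}
\E_\star[\phi(b,\ell,y)]=\lim_{N\to\infty}\E[W_N\,\phi(b,\ell,y)].
\end{equation}
\item[(b)] Suppose $h$ lies on a quadric. Then for every $g$, $a_\star$ and $\epsilon$, and every diverse feedback, there are two binary outcome mechanisms that give the same distribution of $(z,\ell,y)$ and different values of $\textsc{ate}$. Diverse negative feedback exists for every $h$.
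\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apx:main}. \citet{WWB2024} require that the entire post-intervention repertoire can occur naturally at the given fitness. Our positivity condition asks this only of its coverage. It always holds when $g>0$ on $\Z$, so the failure in (b) is not a failure of positivity.

\parhead{Reading the condition} With one antigen, $h$ avoids a quadric exactly when it takes at least three values. If binding is all-or-none, the gain is $b(1-b)$, so it cannot vary while coverage is fixed. In general, almost every embedding avoids a quadric once $|\X|\ge\binom{k+2}{2}$.

Two exceptions are instructive. If no TCR recognizes both of two antigens, their affinities satisfy $h_1h_2=0$, so cross-reactivity is needed for identification. And the \emph{one-hot} embedding, $k=d$ and $H=I$, satisfies $h_1^2=h_1$. This embedding lets feedback and outcome depend on the whole repertoire. Hence no formula can extend \eqref{eq:wwb} to feedback without some further restriction.

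\parhead{Effects without clinical outcomes} Taking $\phi$ to depend only on $\ell$, formula \eqref{eq:id} gives the post-intervention distribution of fitness from repertoire data alone. When the means exist, the baseline cancels:
\[
\E_\star[\ell]-\E[\ell]=H\big(\E_\star[v]-\E[v]\big).
\]
Since $H$ has full column rank, the average effect of a TCR on antigen load is identified, in the units fixed by $h$. Neither the load nor any clinical outcome has to be measured.

\subsection{Relaxing the Embedding}

Feedback makes fitness depend on the instrument, and it does so only along the columns of $H$. This can reveal the embedding. Let $v_u(z)$ be the equilibrium load. Call feedback \emph{relevant} if the vectors $\E[v_u(z)-v_u(z')]$ span $\R^k$ as $z,z'$ range over $\{g>0\}$.

\begin{proposition}[The embedding is identified]\label{prop:features}
Suppose Assumption~\ref{asm:reg} holds and $\E\sup_{b\in K}\|L_u(b)\|<\infty$. If feedback is relevant, the column space of $H$ is the span of $\E[\ell\mid z]-\E[\ell\mid z']$ over $z,z'\in\{g>0\}$. For $k=1$, feedback is relevant whenever $V_u'<0$.
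\end{proposition}

An invertible linear change of $h$ leaves the model and its assumptions intact. So among these models, Theorem~\ref{thm:main}(a) identifies the effect on $y$ with neither $h$ nor $k$ given.

Next we let TCRs affect the outcome in ways the embedding does not record. CAIRE's estimator takes the mean outcome to be linear in the repertoire. We make the same assumption, but give each patient an arbitrary coefficient for each sequence:
\begin{equation}\label{eq:additive}
y\sim\pr(y\mid q^a,u),\qquad y\in[0,1],\qquad \E[y\mid q^a,u]=\sum_xq^a(x)\beta_u(x).
\end{equation}
Let $\bar\beta(x)=\E[\beta_u(x)]$. Fixing the repertoire at $q$ gives mean outcome $\sum_xq(x)\bar\beta(x)$. Mixing $a_\star$ into each patient's current repertoire, and holding the result fixed, has average effect $\epsilon(\bar\beta(a_\star)-\E[y])$. Unlike $\textsc{ate}$, these effects do not let the repertoire readjust.

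\begin{theorem}[Additive effects are identified]\label{thm:additive}
Replace the outcome mechanism in Definition~\ref{def:model} by \eqref{eq:additive}, and let Assumption~\ref{asm:reg} hold with $\Z=\R^d$. Suppose there is an open ball $O\subset\R^k$ such that $(b,L_u(b))$ is reachable for all $b\in O$ and all $u$. Then $\bar\beta(x)$ is identified for every $x\in\X$ in each of these cases:
\begin{enumerate}
\item[(a)] the embedding $h$ is given and does not lie on a quadric;
\item[(b)] the embedding is one-hot, and the $V_u$ are polynomials with a known bound on their degree and with uniformly bounded coefficients.
\end{enumerate}
\end{theorem}

The ball $O$ need not be near $h(x)$. Case (b) uses no shared features at all. Already at degree one, it lets every patient have their own matrix of competition between TCRs.

\subsection{Estimating TCR Effects under Feedback}

Return to Definition~\ref{def:model}, with $y\in[0,1]$. Suppose $h$ and $g$ are known; the density $g$ concerns only pre-selection repertoires. From $n$ patients we estimate $\theta=\E_\star[y]$ by
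\[
\hat\theta=\frac12+\frac1n\sum_{i=1}^nW_i\Big(y_i-\frac12\Big).
\]
Subtracting the sample mean of $y$ estimates $\textsc{ate}$. No model of the feedback or the outcome is fitted.

As a benchmark, let $\mathcal R_n$ be the minimax mean squared error for $\theta$ over all outcome mechanisms with values in $[0,1]$, when every other part of the model is known. For diverse feedback, let $0<c\le c'$ bound the determinants in Assumption~\ref{asm:reg}, and define
\begin{equation}\label{eq:sigma}
\bar D=\pi(C)^\top\E[\tau(b,u)\mid L_u(b)=\ell],\qquad
\tilde S=\int\frac{\pi(C)\pi(C)^\top}{\bar D}\,\di\lambda_{b,\ell},\qquad
\tilde W=\frac{t^\top\tilde S^+\pi(C)}{\bar D}.
\end{equation}

\begin{theorem}[Weighting attains the optimal rate]\label{thm:est}
Assume the conditions of Theorem~\ref{thm:main}(a).
\begin{enumerate}
\item[(a)] If $\E[W^2]<\infty$, then $\hat\theta$ is unbiased, with variance at most $\E[W^2]/(4n)$.
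\item[(b)] If feedback is diverse, then, with infinite values allowed,
\[
\lim_{n\to\infty}n\mathcal R_n=\tfrac14\E[\tilde W^2]\qquad\text{and}\qquad\E[W^2]\le\frac{c'}{c}\,\E[\tilde W^2].
\]
\end{enumerate}
\end{theorem}

Thus, for diverse feedback, uniform root-$n$ estimation is possible exactly when $\E[W^2]<\infty$. In that case $\hat\theta$ is asymptotically within a factor $c'/c$ of the best estimator that knows the distribution of feedback. The proof is in Appendix~\ref{apx:est}, along with a setting in which $W$ is bounded.

\section{Application: Simultaneous Equations}\label{sec:general}

The weight $W$ does not rely on the form of natural selection. Let $z\in\R^p$ have density $g$ and be independent of $u$. Consider the system
\begin{equation}\label{eq:general}
b=B(z,\ell),\qquad\ell=L_u(b)=\rho_u+HV_u(b),\qquad y\sim\pr(y\mid b,u),
\end{equation}
where $B:\R^p\times\R^d\to\R^k$ and $H$ are known, each $V_u$ is continuously differentiable, and $(z,\ell,y)$ is observed. Call $B$ \emph{regular} if the following hold:
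\begin{itemize}
\item $B$ is continuously differentiable, $D_zB$ has rank $k$, and the gain $C=D_\ell B\,H$ is bounded;
\item for each $(z,u)$ the system has exactly one solution $(b,\ell)$;
\item at these solutions $\det(I-C\,DV_u(b))\ge c_u$, for some $c_u>0$ that does not depend on $z$.
\end{itemize}
An intervention replaces $B$ by another known regular map $B_\star$. Define $S$, $t$ and $W$ by \eqref{eq:lambda} and \eqref{eq:W}. Define diversity as before, using the determinants at the solutions of both systems.

\begin{theorem}[Identification in a regular loop]\label{thm:general}
Let $B$ and $B_\star$ be regular, and consider the condition
\begin{equation}\label{eq:range}
t(b,\ell)\in\mathrm{range}\,S(b,\ell)\quad\text{almost surely after the intervention.}
\end{equation}
If \eqref{eq:range} holds, then so does \eqref{eq:id}. If it fails and feedback is diverse, then there are two binary outcome mechanisms with the same distribution of $(z,\ell,y)$ and different values of $\E_\star[y]$.
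\end{theorem}

\parhead{Demand for several goods} Let $b$ be the prices of $k$ goods and $\ell$ the quantities, with $H=I$. Each market has its own demand function $L_u$. Assume only that it is bounded and continuously differentiable, with $DL_u+DL_u^\top\preceq0$. Prices follow a known schedule
\[
B(z,\ell)=z_{1:k}+M(z_{k+1})\,\ell,
\]
where $z\in\R^{k+1}$ has a positive continuous density, and $M$ is smooth, bounded and positive semidefinite. Setting prices externally corresponds to $B_\star=z_{1:k}$, which has gain zero. Both maps are regular (Appendix~\ref{apx:equil}).

At every $(b,\ell)$, the range of $S$ is the span of $\{\pi(M(s)):s\in\R\}$, and $t$ is a multiple of $\pi(0)$. If $M$ is a nonzero constant, the schedule only shifts and \eqref{eq:range} fails. Suppose instead that $M_{ij}(s)=k\,\one\{i=j\}+\sin(\omega_{ij}s)$, with $\omega$ symmetric and $(\omega_{ij})_{i\le j}$ rationally independent. By Kronecker's theorem, $M(s)$ is dense in a box of symmetric matrices. A polynomial that vanishes there also vanishes at zero, so \eqref{eq:range} holds.

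Theorem~\ref{thm:general} then identifies the distribution of the demand vector $L_u(b)$ at almost every price vector $b$, and by continuity at every $b$. So one scalar instrument, beyond the usual $k$ shifters, can suffice for infinite-dimensional heterogeneity in demand.

\section{Discussion}

When the repertoire changes the disease, fitness records both confounding and part of the effect under study. We have shown that, in an equilibrium model with a shared embedding, variation in the spread of affinities separates the two. Such variation is sufficient exactly when the embedding avoids a quadric.

The acyclic model implies that $r$ is independent of $q^z$, so it can be tested. This may matter for the COVID-19 analysis of \citet{WWB2024}, in which TCRs with more negative estimated effects were more likely to bind viral antigens. Proposition~\ref{prop:sign} shows that feedback can produce such a pattern even when binding is beneficial. We have not reanalyzed those data, and do not claim that it did.

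\parhead{Assumptions and limitations} We keep three idealizations of the original model: an unconfounded instrument, exactly observed repertoires, and selection without drift. Our results concern a unique equilibrium. They do not cover transient dynamics in acute infection, or switches between chronic and cleared states. Theorem~\ref{thm:main} excludes any effect of the repertoire that bypasses coverage, and in particular any direct effect of the gain. A shared embedding is most plausible among patients of the same HLA type. Finally, Theorem~\ref{thm:est} treats $h$ and $g$ as known. The weights can be large when the gain varies little, and the number of minors grows exponentially in $k$.

\parhead{Future work} A practical method must estimate $h$ and $g$ and account for finite sequencing depth. When the embedding lies on a quadric, the effect is not point identified, but the ambiguity may be small at low doses. Sharp bounds for that case remain open.

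\appendix

\section{Details on Identification}

We use two standard results. The coarea formula \citep[Chap.~3]{Evans1992} states that if $f:\R^p\to\R^k$ is continuously differentiable with derivative of rank $k$, then for measurable $\psi\ge0$,
\[
\int\psi(z)\,\di z=\int\di b\int_{f^{-1}(b)}\frac{\psi(z)}{\det(Df\,Df^\top)^{1/2}}\,\mathcal H^{p-k}(\di z).
\]
Hadamard's theorem \citep{Gordon1972} states that a proper, continuously differentiable map from a Euclidean space to itself, with nowhere vanishing Jacobian determinant, is a diffeomorphism.

\subsection{The distribution of a loop}

We work in the setting of Section~\ref{sec:general}, and abbreviate $\pi=\pi(C(z,\ell))$ and $\tau=\tau(b,u)$. Since $D_zB$ has full rank, the level sets of $B$ have local charts that vary continuously with $(b,\ell)$. So $\lambda_{b,\ell}$ is a measurable kernel.

\begin{lemma}[Loop formula]\label{lem:loop}
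Let $B$ be regular. For every $u$ and every measurable $\psi$ that is nonnegative or bounded,
\begin{equation}\label{eq:loop}
\E[\psi(z,b,\ell)\mid u]=\int\di b\,\Big[\int\psi(z,b,\ell)\;\tau^\top\pi\;\lambda_{b,\ell}(\di z)\Big]_{\ell=L_u(b)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $b_u(z)$ be the unique solution of $b=B(z,L_u(b))$. By the implicit function theorem and uniqueness, $b_u$ is continuously differentiable, and
\[
\big(I-C\,DV_u\big)\,Db_u=D_zB .
\]
Hence $\det(Db_u\,Db_u^\top)^{1/2}=J/\det(I-C\,DV_u)>0$. By uniqueness again,
\[
\{z:b_u(z)=b\}=\{z:B(z,L_u(b))=b\}.
\]
Apply the coarea formula to $f=b_u$ and the integrand $g(z)\,\psi(z,b_u(z),L_u(b_u(z)))$, and use \eqref{eq:cb}. For bounded $\psi$, treat the positive and negative parts separately.
\end{proof}

Let $\mathsf m(\di b,\di u)=\di b\,\pr(\di u)$, and let $\mu$ be its image under $(b,u)\mapsto(b,L_u(b))$. Both measures are $\sigma$-finite. In integrals against $\mathsf m$ we always set $\ell=L_u(b)$. The conditional expectations in Definition~\ref{def:diverse} and in \eqref{eq:sigma} are those of $\mathsf m$ given $(b,\ell)$.

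Take $\psi=1$ in \eqref{eq:loop}. Since $\tau^\top\pi\ge c_u$ on the level set, the total mass $|\lambda_{b,\ell}|$ is finite $\mu$-almost everywhere. The same holds for $\lambda^\star$. The gains are bounded, so $S$ and $t$ are finite $\mu$-almost everywhere.

The lemma also shows that the observed law of $(b,\ell)$ is absolutely continuous with respect to $\mu$. After intervention, that law has the same null sets as $\mu$ restricted to $\{\lambda^\star_{b,\ell}\ne0\}$. Outside this set $t=0$. So \eqref{eq:range} is equivalent to $t\in\mathrm{range}\,S$ holding $\mu$-almost everywhere.

\subsection{Proof of the general criterion (Theorem~\ref{thm:general})}\label{apx:general}

\parhead{Sufficiency} Let $A_N=\{(b,\ell):\|S^+t\|\le N\}$ and $\bar\phi(b,u)=\int\phi(b,L_u(b),y)\,\pr(\di y\mid b,u)$. The function $W_N$ is bounded. By Lemma~\ref{lem:loop},
\[
\E[W_N\phi]
=\int\one_{A_N}\,\bar\phi\;\tau^\top\Big(\int\pi\pi^\top\di\lambda_{b,\ell}\Big)S^+t\;\di\mathsf m
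=\int\one_{A_N}\,\bar\phi\;\tau^\top t\;\di\mathsf m ,
\]
because $SS^+t=t$ under \eqref{eq:range}. By Lemma~\ref{lem:loop} for $B_\star$, the right side is $\E_\star[\one_{A_N}\phi]$. Letting $N\to\infty$ gives \eqref{eq:id}.

\parhead{A family of outcome mechanisms} Now suppose feedback is diverse, so the determinants lie in some interval $[c,c']$ with $c>0$. By Lemma~\ref{lem:loop}, both $\int|\lambda_{b,\ell}|\,\di\mu$ and $\int|\lambda^\star_{b,\ell}|\,\di\mu$ are at most $1/c$. This makes the integrals below absolutely convergent. Conditioning on $(b,\ell)$ in the lemma shows that $(b,\ell,z)$ has law
\begin{equation}\label{eq:law}
\bar D\;\mu(\di b,\di\ell)\,\lambda_{b,\ell}(\di z).
\end{equation}
Here $\bar D$, defined in \eqref{eq:sigma}, is an average of determinants at solutions, so $c\le\bar D\le c'$.

Let $\xi(b,\ell)$ be a measurable vector with $T^{-1}\xi$ bounded, and set
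\[
e_\xi(b,u)=\tau(b,u)^\top\,(T^{-1}\xi)(b,L_u(b)).
\]
This function is bounded. Under $\mathsf m$, the conditional mean of $\tau e_\xi$ given $(b,\ell)$ is $TT^{-1}\xi=\xi$. So for bounded $\psi$, Lemma~\ref{lem:loop} gives
\[
\E[\psi\,e_\xi]=\int\di\mu\int\psi\;\xi^\top\pi\;\di\lambda_{b,\ell},\qquad
\E_\star[e_\xi]=\int\xi^\top t\,\di\mu .
\]
For small $|\delta|$, the rule $y\sim\mathrm{Bernoulli}(\frac12+\delta e_\xi(b,u))$ is a valid outcome mechanism. Comparing with \eqref{eq:law}, it satisfies
\begin{equation}\label{eq:path}
\E[y\mid z,\ell]=\frac12+\delta\,\frac{\xi^\top\pi}{\bar D},\qquad
\E_\star[y]=\frac12+\delta\int\xi^\top t\,\di\mu .
\end{equation}

\parhead{Necessity} Let $t_0$ be the orthogonal projection of $t$ onto $\ker S$. Since $S$ is symmetric, failure of \eqref{eq:range} means that $t_0\ne0$ on a set of positive $\mu$-measure. Take $\xi=t_0/(1+\|T^{-1}t_0\|)$. Then
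\[
\int(\xi^\top\pi)^2\,\di\lambda_{b,\ell}=\xi^\top S\xi=0 .
\]
By \eqref{eq:path}, $y$ is a fair coin independent of $(z,\ell)$ for every small $\delta$. The observed distribution therefore does not depend on $\delta$. But $\xi^\top t=\|t_0\|^2/(1+\|T^{-1}t_0\|)$ has positive integral, so $\E_\star[y]$ does depend on $\delta$. \qed

\subsection{Equilibrium and positivity}\label{apx:equil}

\parhead{The repertoire model is regular} We treat $B$ and $B_\star$ together by allowing $\epsilon\in[0,1)$. Let $m(w)=\E_{\sm(w)}[h]$. Then $Dm=H^\top\Sigma$, where $\Sigma=\mathrm{diag}(q)-qq^\top$ and $q$ lists the probabilities under $\sm(w)$ of the sequences other than $x_0$. The matrix $\Sigma$ is positive definite. So the gain $(1-\epsilon)H^\top\Sigma H=(1-\epsilon)\Cov_{\sm(w)}(h)$ is bounded and positive definite. The directions of $\Z$ include the columns of $H$, so the derivative in $z$ has rank $k$.

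Putting $w=z+\ell$, equilibria correspond to solutions of
\[
F(w):=w-L_u\big((1-\epsilon)m(w)+\epsilon h_\star\big)=z .
\]
The map $F$ differs from the identity by a bounded function, so it is proper. By Sylvester's determinant identity,
\[
\det DF=\det\big(I_k-(1-\epsilon)H^\top\Sigma H\,DV_u\big).
\]
By Assumption~\ref{asm:reg} and compactness, this is at least some $c_u>0$. Hadamard's theorem gives exactly one solution for each $z$.

\parhead{Negative feedback} Let $M\succeq0$ and $G+G^\top\preceq0$. Every eigenvalue of the real matrix $I-M^{1/2}GM^{1/2}$ has real part at least one. Therefore $\det(I-MG)\ge1$. This verifies Assumption~\ref{asm:reg}(ii) for negative feedback. It also shows that the demand system of Section~\ref{sec:general} is regular, by Hadamard's theorem applied to $b\mapsto b-ML_u(b)$.

\parhead{Positivity} After intervention, $b$ lies in the interior of $K$. For any $w$, the mean map $\alpha\mapsto m(w+H\alpha)$ of a minimal exponential family on a finite set is onto that interior \citep[Chap.~3]{Brown1986}. So positivity holds if $g>0$ on $\Z$.

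\subsection{Proof of the quadric criterion (Theorem~\ref{thm:main})}\label{apx:main}

By Appendix~\ref{apx:equil}, Theorem~\ref{thm:general} applies once $\Z$ is identified with $\R^p$. It remains to decide \eqref{eq:range}.

\parhead{Part (a)} Let $\hat h$ list the functions $h_i$ and $h_ih_j$ for $i\le j$. Since $h$ lies on no quadric, no nontrivial linear combination of them is constant on $\X$. Hence $\Cov_q(\hat h)$ is positive definite whenever $q$ has full support. This matrix is the derivative of
\[
z\mapsto\E_{\sm(z+\ell)}[\hat h]
\]
in the directions given by the entries of $\hat h$, which are directions of $\Z$. So the map is open, and it sends $\{g>0\}$ to an open set of first and second moments.

Fix a reachable pair $(b,\ell)$ at which $S$ and $t$ are finite. The section of that open set at first moment $b$ is nonempty and open. Therefore the gains
\[
\{C(z,\ell):g(z)>0,\ B(z,\ell)=b\}
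\]
form a nonempty open subset of the symmetric matrices.

Let $\xi\in\ker S$. Then $\xi^\top\pi(C)=0$ almost everywhere under $\lambda_{b,\ell}$. By continuity it vanishes at every point of the level set where $g>0$. The polynomial $M\mapsto\xi^\top\pi(M)$ thus vanishes on an open set of symmetric matrices, and hence on all of them. Since $C_\star$ is symmetric, $\xi^\top t=0$. We conclude that $t\in(\ker S)^\perp=\mathrm{range}\,S$. Positivity now gives \eqref{eq:range}.

\parhead{Part (b)} Let $P(b)=b^\top Ab+\alpha^\top b+\alpha_0$ be nonzero and vanish on $h(\X)$, with $A$ symmetric. Since $h(x_0)=0$ and $H$ has rank $k$, we have $A\ne0$. For every distribution $q$,
\begin{equation}\label{eq:quad}
0=\E_q[P(h)]=P(\E_q[h])+\tr\big(A\,\Cov_q(h)\big).
\end{equation}
Choose $\xi(b)$ so that $\xi(b)^\top\pi(M)=P(b)+\tr(AM)$ for all $M$. This uses only minors of order zero and one. By \eqref{eq:quad}, $\xi(b)\in\ker S(b,\ell)$.

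If $B_\star(z,\ell)=b$, then $\sm(z+\ell)$ has coverage $b_0=(b-\epsilon h_\star)/(1-\epsilon)$. Using \eqref{eq:quad} and $P(h_\star)=0$,
\[
\xi(b)^\top\pi(C_\star)=P(b)-(1-\epsilon)P(b_0)=-\frac{\epsilon}{1-\epsilon}\,(b-h_\star)^\top A\,(b-h_\star).
\]
The right side does not depend on $z$, and it is nonzero for Lebesgue-almost every $b$. Multiplying it by $|\lambda^\star_{b,\ell}|$ gives $\xi(b)^\top t$. So after intervention, $t\notin\mathrm{range}\,S$ almost surely. Theorem~\ref{thm:general} supplies two outcome mechanisms with the same observed distribution and different $\E_\star[y]$. They share $\E[y]$, so their values of $\textsc{ate}$ differ.

Finally we construct diverse negative feedback. Let $u=(\rho,G)$, where $\rho$ is standard Gaussian on $\R^d$ and $G$ is independent and uniform on a small ball around $-I$ in $\R^{k\times k}$. Set $\rho_u=\rho$ and $V_u(b)=Gb$. The derivatives are bounded and the determinants are at least one. Given $\rho+HGb=\ell$, the matrix $G$ has a positive density on the ball. Distinct minors of a general matrix have no monomial in common, so they are linearly independent polynomials. Hence $T(b,\ell)$ is nonsingular. \qed

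\subsection{Proof of the sign reversal (Proposition~\ref{prop:sign})}

Here $\ell=Hv$, so $r$ and $v$ determine each other. Since $u=v+2m(z+Hv)$, the pair $(z,v)$ has density
\[
g(z)\,\varphi\big(v+2m(z+Hv)\big)\,(1+2C)>0,
\]
where $\varphi$ is the standard normal density. Thus $q^a$ has a positive density given $r$. Also $y=-v-\E_{q^a}[h]$ is a function of $(q^a,r)$. Substituting it in \eqref{eq:wwb} gives $-\epsilon(h_\star-\E[b])$. This is negative because $m<h_\star$ everywhere.

For the true effect, note that $y=b-u$. At dose $\epsilon$, coverage is the fixed point of
\[
\Phi_\epsilon(b)=(1-\epsilon)\,m\big(z+H(u-2b)\big)+\epsilon h_\star .
\]
This function is decreasing in $b$, and $\Phi_\epsilon>\Phi_0$. So the intervention strictly increases $b$, and therefore $y$, for every $(z,u)$. \qed

\subsection{Proof of identification of the embedding (Proposition~\ref{prop:features})}

By independence, $\E[\ell\mid z]=\E[\rho_u+Hv_u(z)]$. This is continuous in $z$ by dominated convergence, so the observed distribution determines it on the open set $\{g>0\}$. Its differences are $H\,\E[v_u(z)-v_u(z')]$. Under relevance they span the column space of $H$.

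For $k=1$, differentiate the equilibrium along the line $z+sH$. We get $\dot b=C(1+\dot v)$ and $\dot v=V_u'\dot b$, so $\dot v=CV_u'/(1-CV_u')<0$. Hence $\E[v_u(z+sH)-v_u(z)]<0$ for $s>0$. Taking $g(z)>0$ and $s$ small proves relevance. \qed

\subsection{Proof for additive outcomes (Theorem~\ref{thm:additive})}

We identify $\bar\beta(a_\star)$ for an arbitrary $a_\star$. Write $\langle\beta,s\rangle=\sum_x\beta(x)s(x)$. For each degree $j$ there is a bounded function $\nu_j$, supported on $O$, such that
\[
\int\nu_j(b)P(b)\,\di b=P(h_\star)\quad\text{for all polynomials $P$ of degree at most $j$.}
\]
Indeed, evaluation at $h_\star$ is a linear functional on a finite-dimensional subspace of $L^2(O)$, and we take its Riesz representer.

\parhead{Part (a)} Since $h$ lies on no quadric, the linear map
\[
s\mapsto\sum_xs(x)\big(1,\,h(x),\,h(x)h(x)^\top\big),\qquad s\in\R^\X,
\]
is onto the triples consisting of a number, a vector and a symmetric matrix. Let $\Lambda$ be a linear right inverse, and put
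\[
s_b=\delta_{a_\star}+\Lambda\big(0,\;b-h_\star,\;bb^\top-h_\star h_\star^\top\big).
\]
Let $Q_b$ be the affine space of signed measures on $\X$ with total mass one and coverage $b$. On $Q_b$, the covariance $\Gamma(s)=\sum_xs(x)h(x)h(x)^\top-bb^\top$ is an affine function. By construction $s_b\in Q_b$ and $\Gamma(s_b)=0$. Moreover $s_b$ is a quadratic polynomial in $b$, and $s_{h_\star}=\delta_{a_\star}$.

Let $\chi(s)$ list the monomials in $s$ of degree at most $k+1$. With $q^a=\sm(z+\ell)$, define
\[
\Omega(b,\ell)=\int\chi(q^a)\chi(q^a)^\top\di\lambda_{b,\ell},\qquad
W'=\chi(s_b)^\top\Omega^+\chi(q^a).
\]
Suppose $(b,\ell)$ is reachable. Because $\Z=\R^d$, the repertoires $q^a$ with $g(z)>0$ and coverage $b$ form a nonempty open subset of $Q_b$. If $\xi\in\ker\Omega$, the polynomial $\xi^\top\chi$ vanishes on that subset, hence on $Q_b$, hence at $s_b$. So $\chi(s_b)\in\mathrm{range}\,\Omega$. It follows that
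\[
\int W'\,P(q^a)\,\di\lambda_{b,\ell}=P(s_b)
\]
for every polynomial $P$ of degree at most $k+1$.

Apply this to $P(s)=\langle\beta_u,s\rangle\det(I-\Gamma(s)DV_u(b))$, for which $P(s_b)=\langle\beta_u,s_b\rangle$. With $A'_N=\{\|\Omega^+\chi(s_b)\|\le N\}$, Lemma~\ref{lem:loop} gives
\[
\E\big[\one_{A'_N}\,\nu_2(b)\,W'y\big]=\int\one_{A'_N}\,\nu_2(b)\,\langle\beta_u,s_b\rangle\,\di\mathsf m .
\]
The left side depends only on the observed distribution. By dominated convergence, the right side tends to $\int\nu_2(b)\langle\bar\beta,s_b\rangle\,\di b=\bar\beta(a_\star)$.

\parhead{Part (b)} Now $b$ lists the frequencies in $q^a$ of the sequences other than $x_0$, and the gain is $\Sigma(b)=\mathrm{diag}(b)-bb^\top$. Each level set of $B$ is a single point $z$, to which $\lambda_{b,\ell}$ gives mass $g(z)/\det\Sigma(b)$. For $b\in O$ and $\ell=L_u(b)$, this mass is positive. So Lemma~\ref{lem:loop} gives
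\[
\E\Big[\frac{\nu_j(b)\det\Sigma(b)}{g(z)}\,y\Big]
=\int\nu_j(b)\;\E\Big[\langle\beta_u,q^a\rangle\det\big(I-\Sigma(b)DV_u(b)\big)\Big]\,\di b ,
\]
where on the right $q^a$ is the repertoire with frequencies $b$ and the expectation is over $u$. Both sides converge absolutely, by the same formula with $|\nu_j|$ and the bound on the coefficients.

If the $V_u$ have degree at most $j_0$, the inner expectation is a polynomial in $b$ of degree at most $j=1+d(j_0+1)$. With this $j$, the integral equals the value of that polynomial at $b=h_\star$. There $q^a=\delta_{a_\star}$ and $\Sigma=0$, so the value is $\bar\beta(a_\star)$. \qed

\section{Details on Estimation}\label{apx:est}

\parhead{Proof of Theorem~\ref{thm:est}(a)} If $\E[W^2]<\infty$, dominated convergence removes the truncation in \eqref{eq:id}. So $\E[W(y-\frac12)]=\theta-\frac12$. The variance bound follows from $|y-\frac12|\le\frac12$.

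\parhead{Proof of Theorem~\ref{thm:est}(b)} Since $c\le\bar D\le c'$, we have $S/c'\preceq\tilde S\preceq S/c$. So $S$ and $\tilde S$ have the same range, which contains $t$, and $\tilde S^+\succeq cS^+$. By \eqref{eq:law},
\[
\sigma^2:=\E[\tilde W^2]=\int t^\top\tilde S^+t\,\di\mu\ \ge\ c\int t^\top S^+t\,\di\mu,
\qquad
\E[W^2]\le c'\int t^\top S^+t\,\di\mu .
\]
This proves the comparison of the two weights.

For the upper bound on $\mathcal R_n$, suppose $\sigma^2<\infty$. We have $\int\tilde W\pi\,\di\lambda_{b,\ell}=\tilde S\tilde S^+t=t$. Apart from truncation, this is the only property of $W$ used in the sufficiency proof of Appendix~\ref{apx:general}. So the argument for part (a) applies to $\tilde W$, and $\mathcal R_n\le\sigma^2/(4n)$.

For the lower bound, let $E_N=\{\|T^{-1}\tilde S^+t\|\le N\}$ and take $\xi=\one_{E_N}\tilde S^+t$ in \eqref{eq:path}. Put $w_N=\one_{E_N}\tilde W$ and $\sigma_N^2=\E[w_N^2]$. Then
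\[
\E[y\mid z,\ell]=\tfrac12+\delta w_N,\qquad\theta=\tfrac12+\delta\sigma_N^2 .
\]
The function $w_N$ is bounded, because it is the conditional mean of $e_\xi$ given $(z,\ell)$. The law of $(z,\ell)$ does not depend on $\delta$. So the Fisher information per patient is
\[
\mathcal I(\delta)=\E\Big[\frac{w_N^2}{1/4-\delta^2w_N^2}\Big]\longrightarrow4\sigma_N^2\quad\text{as }\delta\to0 .
\]
The van Trees inequality \citep{Gill1995} states that the Bayes mean squared error for $\delta$ is at least $1/(n\,\E[\mathcal I(\delta)]+\mathcal I_0)$. Here the prior has a smooth density on an interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Use the squared-cosine prior on $[-n^{-1/4},n^{-1/4}]$, for which $\mathcal I_0=O(\sqrt n)$. Then
\[
\mathcal R_n\ge\frac{\sigma_N^4}{4n\sigma_N^2(1+o(1))+O(\sqrt n)} .
\]
Thus $\liminf_n n\mathcal R_n\ge\sigma_N^2/4$. Letting $N\to\infty$ gives $\sigma_N^2\uparrow\sigma^2$, which completes the proof. \qed

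\parhead{Bounded weights} Suppose $h$ lies on no quadric, $L_u(b)$ is bounded uniformly over $u$ and $b\in K$, and $h_\star$ is in the interior of $K$. Let $g$ have compact support and be positive on a sufficiently large ball in $\Z$.

The vector $t$ vanishes unless $b\in(1-\epsilon)K+\epsilon h_\star$, which is a compact subset of the interior of $K$. So only a compact set of pairs $(b,\ell)$ matters, and for a large enough ball all of them are reachable. On this set $S$ and $t$ are continuous. By the proof of Theorem~\ref{thm:main}(a), the kernel of $S$ is the fixed space of vectors $\xi$ with $\xi^\top\pi(M)=0$ for all symmetric $M$. Hence $S^+$ is continuous there too, and $W$ is bounded.

\end{document}
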